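\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\fR}{\mathfrak R}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\bz}{\beta^{(0)}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf The Price of Not Knowing the Transferable Samples:\\ Minimax Rates for Sample-Level Transfer in High-Dimensional Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

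\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a sparse quantile regression can gain from a source in which only an unknown subset of the observations is transferable. Every source observation may have its own coefficient vector and its own error distribution. Suppose that the target has $n_0$ observations and an $s$-sparse coefficient in dimension $p$, and that a source with Gaussian covariates has $N$ observations, a fraction $\epsilon$ of which have arbitrary coefficients. We construct an estimator whose squared error exceeds the oracle rate $s\log p/N$ by at most the order of
\[
\epsilon\sqrt{\frac{s\log p}{N}}+\frac{s}{n_0}\log\Big(1+\frac{\epsilon\sqrt{n_0}}{s}\Big)+\frac1{n_0},
\]
and never exceeds the order $s\log p/n_0$ of the target-only error. The fraction $\epsilon$ is unknown and may be any constant below one. A matching lower bound holds whenever $N$ is at most a fixed power of $\epsilon^2n_0$. The rate can be polynomial even when neither dataset alone admits a polynomial rate. For homogeneous sources, our bound improves that of the cross-fitted estimator of Xing, Wang and Xu (2026) by a factor of at least $s^2$. The optimal estimator uses exhaustive search. A polynomial-time variant attains the same rate when all coefficients are sparse, $\epsilon\sqrt{n_0}\le s$, and the source is sufficiently large.
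\end{abstract}

\section{Introduction}

Quantile regression describes how covariates act on the whole distribution of a response, and it tolerates heavy-tailed errors. With $p$ covariates, $s$ of which are active, $\ell_1$-penalization gives a squared error of order $s\log p/n_0$ from $n_0$ observations \citep{BC11}. When $n_0$ is comparable to $s\log p$, further accuracy has to come from other data.

Most transfer methods treat a source as a homogeneous unit with one coefficient vector. \citet{LCL22} found the minimax rate for linear regression when that vector is close to the target in $\ell_1$ norm. \citet{HWW22}, \citet{ZZ25} and \citet{Bai24} developed the corresponding theory for quantile regression, and \citet{CM26} studied the cost of not knowing the biases of the sources. A real source may instead mix several populations, only some of which resemble the target. \citet{Liu25} address this by fitting a finite mixture.

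\citet{ZZL26} proposed to select and weight individual source observations, and \citet{XWX26} carried this idea to quantile regression with their method SL-TL. Its oracle version, which is told the selected observations and their weights, converges as if those observations came from the target. For the implementable version, the main result of \citet[Theorem 5]{XWX26} adds a term of order $s^3\log p/n_0$; see Section \ref{sec:sltl}. That guarantee shows no gain over the target sample alone. Moreover, their model still gives all observations of a source the same coefficient. It leaves open what is lost when the transferable observations really are an unknown subset.

Robust statistics gives partial answers. If a small fraction $\epsilon$ of the observations is arbitrary, the squared error increases by $\epsilon^2$ \citep{Gao20}. Contaminating only the responses saves a logarithmic factor \citep{DGKPX26}. \citet{CSV17} proposed to compute a list of candidates from untrusted data and to choose among them with a few trusted observations. For a Gaussian mean, \citet{CCKL25} showed that this can give squared error of order $n_0^{-1/2}$ in any dimension, but their guarantee needs an untrusted sample that is superpolynomial in the inverse accuracy. These contamination models are broader than ours, in which the non-transferable observations follow other linear models. We show that this structure leads to different, polynomial rates. Our contributions are as follows.

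\begin{itemize}
\item[1.] We propose an estimator, List-TL, for sources in which each observation has its own coefficient vector. Its error bound (Theorem \ref{thm:upper}) adapts to the unknown transferable subset. The bound requires no separation between transferable and other observations, no limit on the number of populations, no density estimation and no moments of the errors. It is never worse than $s\log p/n_0$, and it remains useful when $n_0\ll s\log p$.
\item[2.] We prove a matching lower bound (Theorem \ref{thm:minimax}). The price of not knowing the transferable subset is the sum of two terms, $\epsilon\sqrt{s\log p/N}$ and $(s/n_0)\log(1+\epsilon\sqrt{n_0}/s)$, where $N$ is the source size. The second does not involve $p$. To our knowledge this rate is new, also for linear regression with Gaussian errors.
\item[3.] We give a polynomial-time estimator that attains the dimension-free rate $\epsilon/\sqrt{n_0}$ from a polynomially large source when all coefficients are sparse (Theorem \ref{thm:poly}).
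\end{itemize}

Section \ref{sec:method} states the model, reviews the existing estimators and defines List-TL. Section \ref{sec:theory} gives the results and their limitations. The proofs are in the Supplementary Material. The paper is theoretical and contains no numerical study.

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, also for matrices. For a positive semidefinite $H$, let $\|u\|_H=(u^\top Hu)^{1/2}$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the constants $A,B,L,\lambda$ introduced below. Statements with $O_p$ refer to $p\to\infty$.

\section{Methodology}\label{sec:method}

\subsection{Quantile regression with sample-level coefficients}

Fix $\tau\in(0,1)$. The target observations satisfy
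\[
Y_i^{(0)}=(X_i^{(0)})^\top\bz+\varepsilon_i^{(0)},\qquad \PP(\varepsilon_i^{(0)}\le0\mid X_i^{(0)})=\tau,\qquad i\in[n_0],
\]
where $\bz$ belongs to $\cS=\{\theta\in\R^p:\|\theta\|_0\le s,\ \|\theta\|\le B\}$. Source $k\in[K]$ consists of
\begin{equation}\label{eq:model}
Y_i^{(k)}=(X_i^{(k)})^\top\beta_i^{(k)}+\varepsilon_i^{(k)},\qquad i\in[n_k].
\end{equation}
The vectors $\beta_i^{(k)}$ are deterministic and unknown. They may all differ, and they need be neither sparse nor bounded. We call a source \emph{homogeneous} if $\beta_i^{(k)}=\beta^{(k)}$ for all $i$, and then write $\delta^{(k)}=\beta^{(k)}-\bz$ and $h_k=\|\delta^{(k)}\|_1$. In the model of \citet{XWX26}, every source is homogeneous.

\subsection{Target-only and source-level estimators}

Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$ and
\[
\hL(b)=\frac1{n_0}\sum_{i=1}^{n_0}\rho_\tau\big(Y_i^{(0)}-(X_i^{(0)})^\top b\big).
\]
The target-only estimator minimizes $\hL$ with an $\ell_1$ penalty. Source-level methods also use homogeneous sources with $h_k\le h$. If these have total size $N$, the benchmark for the squared error is \citep{LCL22,Bai24}
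\begin{equation}\label{eq:benchmark}
\frac{s\log p}{n_0+N}+\Big(\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2\Big).
\end{equation}

\subsection{Sample-level transfer by importance weighting}\label{sec:sltl}

SL-TL keeps an observation of source $k$ if its residual from the target model is moderate and $|(X_i^{(k)})^\top\delta^{(k)}|\le M_k$. Let $n_{\cI}$ be the number of observations kept. The oracle rate is $s\log p/(n_0+\E n_{\cI})$, but the oracle's subsets and weights depend on $\bz$ itself. When they are estimated from a pilot with $\ell_1$ error $\gamma_0=o(1)$ and the $M_k$ are fixed, Theorem 5 of \citet{XWX26} bounds the squared error by
\begin{equation}\label{eq:xwx}
O_p\Big\{\frac{s\log p}{n_0+\E n_{\cI}}+s\Big(\sum_{k=1}^K\pi_{M_k}\big[\gamma_0\wedge(M_k+h_k)\big]\Big)^2\Big\},
\end{equation}
where the proportions $\pi_{M_k}$ sum to one. The second term is eventually $s\gamma_0^2$. For their pilot $\gamma_0=s\sqrt{\log p/n_0}$, so this term is $s^3\log p/n_0$.

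\subsection{Sample-level transfer by list selection}

We do not try to classify the observations. We use transformations of the response whose expectations suppress distant coefficients automatically. Let $T$ be uniform on $[1/(4A),1/(2A)]$, where $A$ bounds the scale of the source errors, and put
\[
\omega_0(y)=\E\cos(Ty),\qquad \omega_1(y)=\E\frac{\sin(Ty)}{T},\qquad \omega_2(y)=\E\frac{\cos(Ty)}{T^2}.
\]
Consider one source, omit the index $k$, and write $n=n_k$. With $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, define
\begin{equation}\label{eq:moments}
\begin{gathered}
\hat W=\sum_{i=1}^n\omega_0(Y_i),\qquad \hat\mu=\frac1{\hat W}\sum_{i=1}^n\omega_1(Y_i)X_i,\\
\hat V=\frac1{\hat W}\sum_{i=1}^n\omega_2(Y_i)(\hat\Sigma-X_iX_i^\top)-\hat\mu\hat\mu^\top .
\end{gathered}
\end{equation}
Up to multiplication by the design covariance, $\hat\mu$ and $\hat V$ estimate a weighted mean and covariance of the hidden vectors $\beta_i$. A coefficient shared by many observations can be far from this mean only in directions of large variance. Accordingly, let $\cV$ be the set of $2s$-sparse unit vectors, let $g_j=2^j/\sqrt{n_0}$, and for integers $j,l\ge0$ define
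\begin{equation}\label{eq:Theta}
\hat\Theta_{j,l}=\Big\{b\in\cS:\ |v^\top(\hat\mu-\hat\Sigma b)|\le\sqrt{g_j(v^\top\hat Vv)_+}+g_l\ \text{ for all }v\in\cV\Big\}.
\end{equation}
These sets may have a large diameter. However, the weighting bounds the total variance, so there are few directions of large variance and the relevant set has small entropy. A small target sample is then enough to search it. Algorithm \ref{alg} gives the procedure.

\begin{algorithm}[!ht]
\caption{List-TL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Target and source data, $\tau$, $s$, $A$, $B$, and a constant $\lambda$.
\STATE \textbf{Weighting:} Compute \eqref{eq:moments} for each source. Discard the sources with $\hat W\le0$.
\STATE \textbf{Listing:} For each remaining source and each nonempty $\hat\Theta_{j,l}$, take any $b_1\in\hat\Theta_{j,l}$. For $r\ge2$, let $b_r$ be a point of $\hat\Theta_{j,l}$ farthest from $\{b_1,\dots,b_{r-1}\}$. Enter each $b_r$ in a list, with cost $\ell(b_r)=\log K+j+l+2\log r$. Also enter the zero vector, with cost zero.
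\STATE \textbf{Correction:} For each list entry $b$ and each $u\in n_0^{-1/2}\mathbb Z^p$ with $\|u\|_\infty\le2B$, form the candidate $\Pi(b+u)$, where $\Pi$ is the projection onto $\{\|\cdot\|\le B\}$. Its cost is $\ell(b,u)=\ell(b)+2\|u\|_0\log p$.
\STATE \textbf{Selection:} Minimize $\hL(\Pi(b+u))+\lambda\ell(b,u)/n_0$ over $(b,u)$.
\ENSURE The minimizing candidate $\hat\beta$.
\end{algorithmic}
\end{algorithm}

The sets \eqref{eq:Theta} are compact, and only finitely many candidates have cost below any given level, so all extrema exist. Ties are broken by a fixed measurable rule.

Several ingredients have precedents. Fourier transforms were applied to mixtures of regressions by \citet{CLS20}. \citet{Kong20} and \citet{TJJ21} used second moments to find a subspace for a new task, assuming a finite mixture or a low-rank model. Bounding the mean of a subpopulation by the overall variance is standard in robust statistics \citep{DK23}. The farthest-point order is due to \citet{Gon85}, and the last step is complexity regularization \citep{BaC91}. Sudakov's inequality was used to bound the length of a list by \citet{CCKL25}.

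\section{Theoretical Analysis}\label{sec:theory}

Section \ref{sec:upper} bounds the error of List-TL, Section \ref{sec:lower} shows that the bound is optimal, and Section \ref{sec:poly} treats computation. For $y\ge0$ and $\delta\in\R^p$, let
\[
\Phi(y)=\frac{s}{n_0}\log\Big(1+\frac{y\sqrt{n_0}}s\Big),\qquad \Omega(\delta)=\sum_{j=1}^p\Big(\delta_j^2\wedge\frac{\log p}{n_0}\Big).
\]
The function $\Phi$ is increasing and concave, with $\Phi(y)\le y/\sqrt{n_0}$. The quantity $\Omega(\delta)$ is at most each of $\|\delta\|^2$, $\|\delta\|_1\sqrt{\log p/n_0}$ and $\|\delta\|_0\log p/n_0$.

\subsection{When the transferable subsets are unknown}\label{sec:upper}

\begin{assumption}\label{as:target}
We have $\bz\in\cS$, $p\ge3$ and $n_0\le p^2$. The target observations are i.i.d.\ and independent of the sources. For every unit vector $v$, the variable $v^\top X_i^{(0)}$ has sub-Gaussian norm at most $L$ and second moment at least $1/L$. The conditional density of $\varepsilon_i^{(0)}$ given $X_i^{(0)}$ is at most $L$ on $\R$ and at least $1/L$ on $[-1/L,1/L]$.
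\end{assumption}

\begin{assumption}[for a given source $k$]\label{as:source}
The $X_i^{(k)}$ are i.i.d.\ $N_p(0,\Sigma^{(k)})$, and the eigenvalues of $\Sigma^{(k)}$ lie in $[1/L,L]$. The errors $\varepsilon_i^{(k)}$ are independent of each other and of the covariates, and $\PP(|\varepsilon_i^{(k)}|\le A)\ge3/4$ for every $i$.
\end{assumption}

Assumption \ref{as:target} gives the check loss quadratic growth and permits heteroscedasticity. The design in Assumption \ref{as:source} is that of Theorem 3 of \citet{XWX26}, with covariances that are unknown and may differ across domains. The source errors need no common distribution, density, moment or quantile restriction.

Fix a source that satisfies Assumption \ref{as:source}, a vector $\theta\in\cS$ and a tolerance $M\in[0,1]$. Omitting the index $k$, let $d_i=\|\beta_i-\theta\|$, $\cI=\{i:d_i\le M\}$ and $m=|\cI|$, and suppose that $m\ge1$. With $c_0=1/(128A^2L)$, define
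\begin{equation}\label{eq:params}
\bar n=\sum_{i=1}^n(1\wedge d_i^{-1}),\qquad \xi=\frac{\sqrt{\bar n\,s\log p}}{m},\qquad \kappa=\frac1m\sum_{i\notin\cI}e^{-c_0d_i^2}.
\end{equation}
Thus $m\le\bar n\le n$. The count $\bar n$ is the sample-level analogue of the effective sample size in Theorem 3 of \citet{XWX26}. The number $\kappa$ is the ratio of non-transferable to transferable observations, with distant ones discounted. The estimator uses none of these quantities.

To describe what \eqref{eq:moments} estimates, put
\[
w_i(t)=\E\cos(t\varepsilon_i)\,e^{-t^2\beta_i^\top\Sigma\beta_i/2},\qquad w_i=\E w_i(T),\qquad W=\sum_iw_i,\qquad \pi_i=w_i/W,
\]
and
\[
\bar\beta=\sum_i\pi_i\beta_i,\qquad \Gamma=\sum_i\pi_i(\beta_i-\bar\beta)(\beta_i-\bar\beta)^\top,\qquad \mu=\Sigma\bar\beta,\qquad V=\Sigma\Gamma\Sigma .
\]

\begin{lemma}\label{lem:pop}
The weights $w_i$ are positive, $W\ge cm$, and $\tr\Gamma\le\sum_i\pi_id_i^2\le C(\kappa+M^2)$. For every unit vector $v$,
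\begin{equation}\label{eq:key}
|v^\top(\mu-\Sigma\theta)|\le C\sqrt{\kappa\,v^\top Vv}+LM .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:conc}
If $(1+\kappa)\xi\le c$, then with probability at least $1-C/p$ we have $\hat W>0$ and, for all $u,v\in\cV$,
\begin{gather*}
|u^\top(\hat\Sigma-\Sigma)v|\le C\xi,\qquad |v^\top(\hat\mu-\mu)|\le C\xi\big(1+\sqrt{\kappa\,v^\top Vv}\big),\\
|v^\top(\hat V-V)v|\le C\xi\{1+(1+\kappa)v^\top Vv\}.
\end{gather*}
\end{lemma}

The trace bound in Lemma \ref{lem:pop} involves neither the dimension nor the sizes of the $\beta_i$. Together with Lemma \ref{lem:conc}, it forces an accurate vector to appear early in the list.

\begin{lemma}\label{lem:list}
If $(1+\kappa)\xi\le c$, then with probability at least $1-C/p$ the list has an entry $b$ with
\[
\|b-\theta\|^2+\frac{\ell(b)}{n_0}\le C\Big\{\xi^2+\kappa\xi+\Phi(\kappa)+M^2+\frac{1+\log K}{n_0}\Big\}.
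\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:target} holds, let $\lambda$ be a sufficiently large constant, and let $x\ge1$.
\begin{itemize}
\item[(i)] Whatever the distribution of the sources, with probability at least $1-Ce^{-x}$,
\[
\|\hat\beta-\bz\|^2\le C(s\log p+x)/n_0 .
\]
\item[(ii)] Take any source that satisfies Assumption \ref{as:source}, any $\theta\in\cS$ and any $M\in[0,1]$ with $m\ge1$. With probability at least $1-Ce^{-x}-C/p$,
\[
\|\hat\beta-\bz\|^2\le C\Big\{\xi^2+\kappa\xi+\Phi(\kappa)+M^2+\Omega(\theta-\bz)+\frac{x+\log K}{n_0}\Big\}.
\]
\end{itemize}
\end{theorem}

The bound in (ii) is deterministic, so it may be minimized over the source, $\theta$ and $M$. The term $\xi^2$ is the sampling error of the source. The terms $M^2$ and $\Omega(\theta-\bz)$ measure how far the transferable observations are from the target model. The terms $\kappa\xi+\Phi(\kappa)$ pay for the unidentified observations outside $\cI$. Two special cases bear directly on \eqref{eq:xwx}.

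\begin{corollary}\label{cor}
Suppose that the conditions of Theorem \ref{thm:upper} hold, that every source satisfies Assumption \ref{as:source}, and that $K$ is fixed.
\begin{itemize}
\item[(a)] If every source is homogeneous with $\beta^{(k)}\in\cS$, then
\[
\|\hat\beta-\bz\|^2=O_p\Big(\frac{s\log p}{n_0}\wedge\min_{k\in[K]}\Big\{\frac{s\log p}{n_k}+\Omega(\delta^{(k)})+\frac1{n_0}\Big\}\Big).
\]
\item[(b)] Suppose that $m\ge1$ observations of source $k$ have coefficient $\bz$, and that the distances $d_i$ of its other coefficients from $\bz$ satisfy $d_i^2\ge c_0^{-1}\log n_k$ and $\sum d_i^{-1}=O(m)$. Then
\[
\|\hat\beta-\bz\|^2=O_p\Big(\frac{s\log p}{n_0+m}+\frac1{n_0}\Big).
\]
\end{itemize}
\end{corollary}

The rate in (a) is smaller than \eqref{eq:xwx} by a factor of at least $s^2$. Up to the selection cost $1/n_0$, it is within the known benchmark \eqref{eq:benchmark}, so allowing for sample-level heterogeneity costs nothing more when there is none. Part (b) attains the oracle rate up to the same term. It allows $m/n_k\to0$, whereas \eqref{eq:xwx} assumes that a constant fraction of each source is selected.

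\begin{remark}
Unlike Theorem 5 of \citet{XWX26}, Theorem \ref{thm:upper} concerns random designs and uses known bounds $s$ and $B$. The Gaussian design is needed only for the source in part (ii). The norm bound can be arranged whenever part of the target sample gives an $s$-sparse pilot within a constant of $\bz$: subtracting its fitted values from all responses only doubles the sparsity. Part (ii) uses the best single source, which for fixed $K$ loses at most a constant factor in sample size. Sources with a common covariance may be merged beforehand, since their union again satisfies \eqref{eq:model}.
\end{remark}

\subsection{The minimax rate}\label{sec:lower}

Let $K=1$ and $N=n_1$. Fix $\bar\epsilon<1$. For $0<\epsilon\le\bar\epsilon$ and $h\ge0$, let $\mathcal P(\epsilon,h)$ be the set of distributions that satisfy Assumptions \ref{as:target} and \ref{as:source} and for which some $\theta\in\cS$ has
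\[
\|\theta-\bz\|_1\le h,\qquad |\{i\in[N]:\beta_i\ne\theta\}|\le\epsilon N .
\]
Define
\begin{equation}\label{eq:rate}
\fR=1\wedge\frac{s\log p}{n_0}\wedge\Big\{\frac{s\log p}N+\epsilon\sqrt{\frac{s\log p}N}+\Phi(\epsilon)+\Big(h^2\wedge h\sqrt{\frac{\log p}{n_0}}\Big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Let $A,B,L$ be sufficiently large in terms of $\tau$. Suppose that $p\ge3$, $s\le\sqrt p$, $n_0\le p^2$, and $N\le(\epsilon^2n_0)^a$ for a fixed positive integer $a$. Then
\[
\inf_{\tilde\beta}\sup_{\PP\in\mathcal P(\epsilon,h)}\PP\big(\|\tilde\beta-\bz\|^2\ge c\,\fR\big)\ge\frac18,
\]
where the infimum is over all estimators. For all $x\ge1$, List-TL with $\lambda$ as in Theorem \ref{thm:upper} satisfies
\[
\sup_{\PP\in\mathcal P(\epsilon,h)}\PP\big(\|\hat\beta-\bz\|^2>Cx\,\fR\big)\le Ce^{-x}+C/p .
\]
The constants may also depend on $\tau$, $a$ and $\bar\epsilon$.
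\end{theorem}

Comparison with \eqref{eq:benchmark} identifies the second and third terms in braces as the price of not knowing the transferable subset. For constant $\epsilon$, the condition on $N$ says only that the source is at most polynomially larger than the target. Without it, the upper bound holds with $\fR+1/n_0$ in place of $\fR$, and the lower bound holds with $\Phi(\epsilon)$ deleted from \eqref{eq:rate}. The lower bound uses identity covariances and Gaussian errors, whose variances differ among the non-transferable observations.

\begin{table}[!ht]
\centering\small
\caption{Squared-error guarantees with one source, $h=0$, $N\ge n_0$, and $\epsilon\ge n_0^{-1/2}$ where non-transferable observations are allowed.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Method & Non-transferable fraction & Bound\\
\midrule
Target-only & any & $s\log p/n_0$\\
Cross-fitted SL-TL & zero & $s^3\log p/n_0$\\
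Source-level transfer & zero & $s\log p/N$\\
Regression depth \citep{Gao20} & small $\epsilon$ & $s\log p/N+\epsilon^2$\\
List-TL & $\epsilon\le\bar\epsilon<1$ & $s\log p/N+\epsilon\sqrt{s\log p/N}+\Phi(\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} compares the guarantees. As an example, take $\epsilon=0.9$, $h=0$, $s\log p\asymp n_0$ and $N=n_0^2\le p$. The target alone admits no consistent estimator. The source alone admits no polynomial rate: Theorem \ref{thm:minimax}, applied with a target of size $\lceil N^{1/a}/\epsilon^2\rceil$, gives a lower bound of order $N^{-1/a}$ for every $a$. With both datasets, List-TL has squared error of order $n_0^{-1/2}$, and this is optimal.

\subsection{When polynomial-time computation is required}\label{sec:poly}

Algorithm \ref{alg} searches over supports and does not run in polynomial time. If all source coefficients are sparse, $\bar\beta$ and $\Gamma$ can instead be estimated by two linear programs in the style of \citet{CT07}. For a large constant $R$, let
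\[
\check\beta\in\operatorname*{arg\,min}_{\|b\|_1\le R\sqrt s}\|\hat\Sigma b-\hat\mu\|_\infty,\qquad
\check\Gamma\in\operatorname*{arg\,min}_{G=G^\top,\ \|G\|_1\le Rs}\|\hat\Sigma G\hat\Sigma-\hat V\|_\infty .
\]
Let $E$ be the span of $\check\beta$ and the eigenvectors of the $D=\lceil\epsilon\sqrt{n_0}\rceil$ largest eigenvalues of $\check\Gamma$. Let $\hat\beta_{\rm P}$ minimize the convex function $\hL$ over $\{b\in E:\|b\|\le B\}$. If $\hat W\le0$, set $\hat\beta_{\rm P}=0$.

\begin{theorem}\label{thm:poly}
Let $R$ be sufficiently large in terms of $A,B,L,\bar\epsilon$. Uniformly over the distributions in $\mathcal P(\epsilon,0)$ with $\|\beta_i\|_0\le s$ for all $i$,
\[
\|\hat\beta_{\rm P}-\bz\|^2=O_p\Big\{s\Big(\frac{\log p}N\Big)^{1/4}+\frac\epsilon{\sqrt{n_0}}+\frac1{n_0}\Big\}.
\]
\end{theorem}

If $1\le\epsilon\sqrt{n_0}\le s$ and $N\ge s^4n_0^2\epsilon^{-4}\log p$, this rate is $\epsilon/\sqrt{n_0}\asymp\Phi(\epsilon)$. In that range the construction for $\Phi(\epsilon)$ in Section \ref{S:lower} uses only $s$-sparse coefficients, so $\hat\beta_{\rm P}$ is minimax optimal under the conditions of Theorem \ref{thm:minimax}. We do not know whether \eqref{eq:rate} can be attained in polynomial time for smaller sources.

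\section*{Supplementary Materials}
The Supplementary Material follows the references and proves all results stated above.

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section \ref{S:moments} analyzes the weighted moments. Section \ref{S:list} proves an entropy bound and deduces Lemma \ref{lem:list}. Section \ref{S:upper} treats the selection step and proves Theorem \ref{thm:upper} and Corollary \ref{cor}. Sections \ref{S:lower} and \ref{S:poly} prove Theorems \ref{thm:minimax} and \ref{thm:poly}.

\section{Proofs of Lemmas \ref{lem:pop}--\ref{lem:conc}}\label{S:moments}

\subsection{Proof of Lemma \ref{lem:pop}}
\begin{proof}
For $0\le t\le1/(2A)$ we have $\E\cos(t\varepsilon_i)\ge\frac34\cos\frac12-\frac14>\frac13$. Hence $w_i(t)>0$. If $i\in\cI$, then $\|\beta_i\|\le B+1$ and so $w_i\ge c$, which gives $W\ge cm$. For every $i$, we have $\|\beta_i\|^2\ge d_i^2/2-B^2$ and $T\ge1/(4A)$. Thus $w_i\le Ce^{-2c_0d_i^2}$, and
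\begin{equation}\label{eq:wbound}
w_i(1+d_i^2)\le Ce^{-c_0d_i^2}.
\end{equation}
Since the mean minimizes the mean squared distance, $\tr\Gamma\le\sum_i\pi_id_i^2\le M^2+C\kappa$.

Let $\alpha=\sum_{i\in\cI}\pi_i$. By \eqref{eq:wbound}, $(1-\alpha)/\alpha\le C\kappa$. Under the weights $\pi_i$, the numbers $y_i=v^\top\Sigma\beta_i$ have mean $\bar y=v^\top\mu$ and variance $v^\top Vv$. Let $y_{\cI}$ and $y_{\cI^c}$ be their conditional means on $\cI$ and its complement. If $\alpha<1$, the variance is at least the between-group variance, which is
\[
\alpha(y_{\cI}-\bar y)^2+(1-\alpha)(y_{\cI^c}-\bar y)^2=\frac{\alpha}{1-\alpha}(y_{\cI}-\bar y)^2 .
\]
Thus $(y_{\cI}-\bar y)^2\le C\kappa\,v^\top Vv$, and this is trivial if $\alpha=1$. Finally $|y_{\cI}-v^\top\Sigma\theta|\le LM$, which proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conc}}
\begin{proof}
The only property of $\theta$ used here is $\|\theta\|\le B$. From $\xi\le1$ and $m\le\bar n\le n$ we get
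\begin{equation}\label{eq:sizes}
s\log p\le\bar n,\qquad \sqrt{s\log p/n}\le\xi .
\end{equation}

\textbf{Step 1: expectations.} Fix a unit vector $v$, and let $Z_i=v^\top X_i$ and $y_i=v^\top\Sigma\beta_i$. Differentiate the identity
\[
\E e^{zZ_i+\mathrm itY_i}=\E e^{\mathrm it\varepsilon_i}\,\exp\big(z^2v^\top\Sigma v/2+\mathrm iztY_i^*-t^2\beta_i^\top\Sigma\beta_i/2\big),\qquad Y_i^*:=y_i,
\]
zero, one and two times at $z=0$. Taking real and imaginary parts gives
\begin{gather*}
\E\cos(tY_i)=w_i(t),\qquad \E[Z_i\sin(tY_i)]=ty_iw_i(t),\\
\E[(v^\top\Sigma v-Z_i^2)\cos(tY_i)]=t^2y_i^2w_i(t).
\end{gather*}
Consider the sums
\begin{gather*}
S_0=\sum_i\omega_0(Y_i),\qquad S_1=\sum_i\omega_1(Y_i)Z_i,\\
S_2=\sum_i\omega_2(Y_i)(v^\top\Sigma v-Z_i^2),\qquad S_3=\sum_i\omega_2(Y_i).
\end{gather*}
Averaging over $T$ shows that $\E S_0=W$, $\E S_1=Wv^\top\mu$ and $\E S_2=W\{v^\top Vv+(v^\top\mu)^2\}$. By \eqref{eq:wbound}, also $|\E S_3|\le CW\le C\bar n$.

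\textbf{Step 2: deviations.} Integration by parts in the frequency gives $|\omega_j(y)|\le C(1+y^2)^{-1/2}$ for $j=0,1,2$. The $i$-th term $U_i$ of any of the four sums therefore satisfies $|U_i|\le C(1+Z_i^2)(1+Y_i^2)^{-1/2}$.

Let $\sigma_i^2=\beta_i^\top\Sigma\beta_i$. We may write $X_i^\top\beta_i=\sigma_iG_1$ and $Z_i=a_1G_1+a_2G_2$, where $a_1^2+a_2^2\le L$ and $G_1,G_2$ are independent standard normal variables, independent of $\varepsilon_i$. Then $Z_i^2\le L(G_1^2+G_2^2)$. Conditioning on $\varepsilon_i$ gives
\[
\E\frac{e^{Z_i^2/(4L)}}{1+Y_i^2}\le C\sup_{y\in\R}\int\frac{e^{-z^2/4}}{1+(\sigma_iz+y)^2}\,dz\le C(1\wedge\sigma_i^{-1})\le C(1\wedge d_i^{-1}).
\]
It follows that $\sum_i\E|U_i|^q\le C^qq!\,\bar n$ for all integers $q\ge2$. By Bernstein's inequality \citep[Theorem 2.10]{BLM13}, each sum is within $C(\sqrt{\bar nt}+t)$ of its mean with probability at least $1-2e^{-t}$. Likewise $|v^\top(\hat\Sigma-\Sigma)v|\le C(\sqrt{t/n}+t/n)$ with that probability.

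Take a $1/4$-net of the unit sphere on every support of size $4s\wedge p$, with at most $(9p)^{4s}$ points in total. The supremum of the absolute value of a linear or quadratic form on such a sphere is at most twice its maximum on the net. Choose $t=Cs\log p$ and use \eqref{eq:sizes}. With probability at least $1-C/p$, for all $u,v\in\cV$,
\[
\max_{0\le j\le3}|S_j-\E S_j|\le C\sqrt{\bar ns\log p}\le CW\xi,\qquad |u^\top(\hat\Sigma-\Sigma)v|\le C\sqrt{s\log p/n}\le C\xi .
\]
On this event $|S_3|\le C\bar n$. Replacing $\Sigma$ by $\hat\Sigma$ in $S_2$ therefore changes it by at most $C\bar n\sqrt{s\log p/n}\le CW\xi$.

\textbf{Step 3: normalization.} We have $|\hat W/W-1|\le C\xi\le1/2$. Dividing by $\hat W$ gives
\[
|v^\top(\hat\mu-\mu)|\le C\xi(1+|v^\top\mu|),\qquad |v^\top(\hat V-V)v|\le C\xi\{1+v^\top Vv+(v^\top\mu)^2\}.
\]
By \eqref{eq:key}, $|v^\top\mu|\le C(1+\sqrt{\kappa\,v^\top Vv})$, and the lemma follows.
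\end{proof}

\section{Proof of Lemma \ref{lem:list}}\label{S:list}

We use Sudakov's inequality \citep[Theorem 7.4.1]{Ver18} in the following form. If $G\sim N_p(0,H)$ and the points of a finite set $F$ have pairwise $\|\cdot\|_H$-distances at least $t$, then $\E\max_{u\in F}G^\top u\ge ct\sqrt{\log|F|}$.

\begin{lemma}\label{lem:entropy}
Let $H$ be positive semidefinite with $\tr H\le\nu^2$, and let $\eta>0$. Let $F$ be a finite nonempty set of $s$-sparse vectors such that
\[
\eta^2\le\|b-b'\|^2\le\|b-b'\|_H\qquad\text{for all distinct }b,b'\in F .
\]
Then $\log|F|\le Cs\log(1+Q)$, where $Q=\nu^2/(s\eta^2)$ and $C$ is universal.
\end{lemma}

\begin{proof}
\textbf{Step 1: a bound that ignores sparsity.} Let $P(t)$ be the largest size of a subset of $F$ with pairwise Euclidean distances at least $t$. Such a subset is covered by at most $P(2t)$ balls of radius $2t$. Its points in one ball, with center $b_0$, have pairwise $H$-distances at least $t^2$, and over these points $\E\max G^\top(b-b_0)\le2t\,\E\|G\|\le2t\nu$. Sudakov's inequality gives $\log P(t)\le\log P(2t)+C\nu^2/t^2$. Since $P(t)=1$ for large $t$, summation over dyadic scales yields
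\[
\log P(t)\le C\nu^2/t^2\qquad\text{for all }t>0 .
\]
With $t=\eta$ this gives $\log|F|\le CsQ$, which suffices if $Q\le1$.

Now let $Q>1$ and $R=\nu/\sqrt s=\eta\sqrt Q$. Then $F$ is covered by $P(R)\le e^{Cs}$ balls of radius $R$ centered in $F$. It remains to count the points in one of them. After subtracting its center, they become $2s$-sparse vectors $u$ with $\|u\|\le R$ and pairwise $H$-distances at least $\eta^2$. Put $\zeta=\eta^2/Q$ and $J=\{j:H_{jj}>\zeta\}$, so that $|J|\le sQ^2$ and $R^2\zeta=\eta^4$. Write $u=u_J+u_{J^c}$.

\textbf{Step 2: coordinates outside $J$.} For any $y>0$ and all these $u$,
\[
(G^\top u_{J^c})^2\le R^2\Big\{2s\zeta y+\sum_{j\notin J}(G_j^2-\zeta y)_+\Big\}.
\]
For $j\notin J$ and a standard normal $Z$, we have $\E(G_j^2-\zeta y)_+\le H_{jj}\E(Z^2-y)_+\le CH_{jj}e^{-y/4}$. With $y=8\log(1+Q)$, the sum has expectation at most $C\nu^2Q^{-2}=Cs\zeta$. Thus
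\[
\E\max_uG^\top u_{J^c}\le C\eta^2\sqrt{s\log(1+Q)} .
\]
By Sudakov's inequality, the vectors $u_{J^c}$ are covered by $(1+Q)^{Cs}$ balls of $H$-radius $t=\eta^2/5$.

\textbf{Step 3: coordinates in $J$.} The number of subsets $S\subseteq J$ with $|S|\le2s$ is at most $Q^{4s}(1+Q^{-2})^{|J|}\le Q^{4s}e^s$. Fix a nonempty such $S$, and let $\mathbb B$ be the unit ball of $\R^S$. Comparing support functions shows that
\[
RH_{SS}^{1/2}\mathbb B+\tfrac t2\mathbb B\subseteq\big(2R^2H_{SS}+\tfrac{t^2}2I\big)^{1/2}\mathbb B .
\]
By comparison of volumes and the inequality of arithmetic and geometric means, the number of balls of $H$-radius $t$ needed to cover $R\mathbb B$ is at most
\[
\det\Big(2I+\frac{8R^2}{t^2}H_{SS}\Big)^{1/2}\le\Big(2+\frac{8R^2\nu^2}{2st^2}\Big)^s=(2+100Q^2)^s .
\]
Hence the vectors $u_J$ are also covered by $(1+Q)^{Cs}$ balls of $H$-radius $t$.

Two vectors that share a ball in both coverings have $H$-distance at most $4t<\eta^2$, so they are equal. Multiplying the three counts proves the lemma.
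\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
We work on the event of Lemma \ref{lem:conc}. Since $(1+\kappa)\xi$ is small, for all $v\in\cV$,
\begin{equation}\label{eq:compare}
\begin{gathered}
v^\top Vv\le2(v^\top\hat Vv)_++C\xi,\qquad (v^\top\hat Vv)_+\le2v^\top Vv+C\xi,\\
v^\top\hat\Sigma v\ge1/(2L).
\end{gathered}
\end{equation}

\textbf{Step 1: a set that contains $\theta$.} By \eqref{eq:key}, Lemma \ref{lem:conc} and \eqref{eq:compare}, there is $C_1\ge1$ such that
\[
|v^\top(\hat\mu-\hat\Sigma\theta)|\le C_1\Big\{\sqrt{\kappa(v^\top\hat Vv)_+}+\sqrt{\kappa\xi}+\xi+M\Big\}\qquad\text{for all }v\in\cV .
\]
Let $j,l\ge0$ be the smallest integers with $g_j\ge C_1^2\kappa$ and $g_l\ge C_1(\sqrt{\kappa\xi}+\xi+M)$. Then $\theta\in\hat\Theta_{j,l}$. Put
\[
\Delta=\xi^2+\kappa\xi+\Phi(\kappa)+M^2+1/n_0 .
\]
Minimality gives $g_j\le C\kappa+n_0^{-1/2}$ and $g_l^2\le C\Delta$. In particular $g_j\xi\le C\Delta$.

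\textbf{Step 2: geometry of this set.} Take distinct $b,b'\in\hat\Theta_{j,l}$, and let $v=(b-b')/\|b-b'\|$, which lies in $\cV$. Subtract their constraints in the direction $v$ and use \eqref{eq:compare}. This gives
\[
\|b-b'\|\le2L\,v^\top\hat\Sigma(b-b')\le C_2\Big(\sqrt{g_jv^\top Vv}+\sqrt{g_j\xi}+g_l\Big).
\]
Let $\eta_0=2C_2(\sqrt{g_j\xi}+g_l)$ and $H=4C_2^2g_jV$. Then
\begin{equation}\label{eq:geometry}
\|b-b'\|\ge\eta_0\quad\Longrightarrow\quad\|b-b'\|^2\le\|b-b'\|_H .
\end{equation}
By Lemma \ref{lem:pop} and $\kappa\le g_j$, we have $\tr H\le Cg_j(\kappa+M^2)\le\nu^2$, where $\nu=C_3(g_j+M^2)$ and $C_3\ge1$. Step 1 gives $\eta_0^2\le C\Delta$. Since $\Phi$ is concave with $\Phi(0)=0$ and $\Phi(y)\le y/\sqrt{n_0}$, it also gives $\Phi(\nu)\le C\Delta$.

\textbf{Step 3: position in the list.} Let $\eta^2=\eta_0^2+\Phi(\nu)$, so that $\eta^2\le C\Delta$. Suppose that $b_1,\dots,b_{r-1}$ all have distance at least $\eta$ from $\theta$. Because $\theta\in\hat\Theta_{j,l}$, the farthest-point rule makes the pairwise distances of $b_1,\dots,b_r$ at least $\eta$. By \eqref{eq:geometry}, Lemma \ref{lem:entropy} applies to these points. With $z=\nu\sqrt{n_0}/s$,
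\[
Q=\frac{\nu^2}{s\eta^2}\le\frac{z^2}{\log(1+z)}\le z+z^2,\qquad\text{so}\qquad \log r\le Cs\log(1+z)=Cn_0\Phi(\nu).
\]
Thus there is a first index $r$ with $\|b_r-\theta\|<\eta$, and it satisfies $\log r\le Cn_0\Delta$. The other parts of the cost satisfy
\[
j\log2\le\log(1+2^j)\le s\log(1+2^j/s)=n_0\Phi(g_j)\le n_0\Phi(\nu),\qquad l\le4^l=n_0g_l^2 .
\]
Hence $\ell(b_r)\le\log K+Cn_0\Delta$, and $b_r$ is the required entry.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor}}\label{S:upper}

Let $\mathcal E(b)=\E[\hL(b)-\hL(\bz)]$, and let $F(\cdot\mid X)$ be the conditional distribution function of the target error. The identity of \citet{Kni98} gives
\[
\mathcal E(b)=\E\int_0^{X^\top u}\{F(z\mid X)-\tau\}\,dz,\qquad u=b-\bz .
\]
By Assumption \ref{as:target}, this lies between $(2L)^{-1}\E[(X^\top u)^2\wedge L^{-2}]$ and $(L/2)\E(X^\top u)^2$. The Paley--Zygmund inequality gives $\PP(|X^\top u|\ge c\|u\|)\ge c$. Therefore
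\begin{equation}\label{eq:curv}
c_1\|b-\bz\|^2\le\mathcal E(b)\le C\|b-\bz\|^2\qquad\text{whenever }\|b\|\le B .
\end{equation}

\begin{lemma}\label{lem:select}
Under the conditions of Theorem \ref{thm:upper}, with probability at least $1-Ce^{-x}$, for all list entries $b$ and all $\theta\in\cS$,
\[
\|\hat\beta-\bz\|^2\le C\Big\{\|b-\theta\|^2+\Omega(\theta-\bz)+\frac{\ell(b)+x}{n_0}\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on the sources, which fixes the candidates. We have
\[
\sum_be^{-\ell(b)}\le1+\Big(\sum_{j\ge0}e^{-j}\Big)^2\sum_{r\ge1}r^{-2}\le6 .
\]
Each coordinate of a correction $u$ has at most $4B\sqrt{n_0}\le4Bp$ nonzero values. Hence $\sum_{b,u}e^{-\ell(b,u)}\le6(1+4B/p)^p\le6e^{4B}$.

The check loss is $1$-Lipschitz. For a candidate $\beta$, each term of $\hL(\beta)-\hL(\bz)$ therefore has sub-Gaussian norm at most $L\|\beta-\bz\|$. Apply Hoeffding's inequality \citep[Theorem 2.6.2]{Ver18} and a union bound. With probability at least $1-Ce^{-x}$, every candidate $\beta$, with cost $\ell$, satisfies
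\[
|\hL(\beta)-\hL(\bz)-\mathcal E(\beta)|\le C\|\beta-\bz\|\sqrt{\frac{\ell+x}{n_0}}\le\frac{c_1}2\|\beta-\bz\|^2+\lambda_0\frac{\ell+x}{n_0},
\]
where $\lambda_0$ depends only on $B$ and $L$. Let $\lambda\ge\lambda_0$, and let $\hat\ell$ be the cost of $\hat\beta$. By \eqref{eq:curv} and the definition of $\hat\beta$,
\begin{align*}
\frac{c_1}2\|\hat\beta-\bz\|^2&\le\hL(\hat\beta)-\hL(\bz)+\lambda\frac{\hat\ell+x}{n_0}\\
&\le\hL(\beta)-\hL(\bz)+\lambda\frac{\ell+x}{n_0}\le C\Big\{\|\beta-\bz\|^2+\frac{\ell+x}{n_0}\Big\}.
\end{align*}

Given $\theta$, let $\delta=\bz-\theta$. Let $u_j$ be $\delta_j$ rounded toward zero to the grid if $\delta_j^2>\log p/n_0$, and let $u_j=0$ otherwise. Then $\|u\|_\infty\le2B$, and both $\|u-\delta\|^2$ and $\|u\|_0\log p/n_0$ are at most $\Omega(\delta)$. Since $\Pi$ is a contraction that fixes $\bz$, the candidate $\beta=\Pi(b+u)$ has $\|\beta-\bz\|\le\|b-\theta\|+\|u-\delta\|$. Inserting it in the last display proves the lemma.
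\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For (i), take $b=\theta=0$ in Lemma \ref{lem:select} and use $\Omega(\bz)\le s\log p/n_0$. For (ii), if $(1+\kappa)\xi\le c$, combine Lemmas \ref{lem:list} and \ref{lem:select}. Otherwise $\xi^2+\kappa\xi$ is bounded below by a positive constant, and the claim follows from $\|\hat\beta-\bz\|\le2B$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), take the minimizing $k$, $\theta=\beta^{(k)}$ and $M=0$. Then $m=\bar n=n_k$ and $\kappa=0$. For (b), take $\theta=\bz$ and $M=0$. Then $\xi^2=O(s\log p/m)$ and $\kappa\le1/m\le\xi$, so $\kappa\xi+\Phi(\kappa)\le2\xi^2+1/n_0$. In each case use the smaller of the two bounds in Theorem \ref{thm:upper}.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{S:lower}

\begin{proof}
The condition on $N$ implies $\epsilon\sqrt{n_0}\ge1$, so $\Phi(\epsilon)\ge(\log2)/n_0$. For a distribution in $\mathcal P(\epsilon,h)$, take its vector $\theta$ and $M=0$. Then $m\ge(1-\bar\epsilon)N$, $\xi^2\le Cs\log p/N$ and $\kappa\le C\epsilon$. The upper bound follows from Theorem \ref{thm:upper} and $\|\hat\beta-\bz\|\le2B$.

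For the lower bound, let $\fR_j$ be the minimum of $1$, $s\log p/n_0$ and the $j$-th term in braces in \eqref{eq:rate}. Since $\fR\le\sum_{j=1}^4\fR_j$, it suffices to treat each $\fR_j$.

\textbf{Step 1: reduction to testing.} All covariates are $N_p(0,I)$. All errors are Gaussian with mean $-z_\tau$, where $z_\tau$ is the standard normal $\tau$-quantile. Their variance is one, except for the non-transferable observations in Step 4, where it lies in $[1/2,1]$. Assumptions \ref{as:target} and \ref{as:source} then hold for large $A,B,L$. We add $z_\tau$ to all responses and treat the errors as centered.

For positive integers $s'$ and $D\le p$, there is a set $\cU(s',D)$ of at least two $s'$-sparse unit vectors, supported on $[D]$ and with pairwise distances at least $1/2$, such that
\[
\log|\cU(s',D)|\ge cs'\log(1+D/s').
\]
For $D>4s'$ this is the sparse Varshamov--Gilbert bound \citep[Lemma 4.10]{Mas07}. For $D\le4s'$, take a packing of the unit sphere of $\R^{s'\wedge D}$. In particular, $\log|\cU(s',p)|\ge cs'\log p$ for $s'\le\sqrt p$.

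Let $\cU$ be such a set. Let $P_0$ be a distribution of the data with $\bz=0$, and for $v\in\cU$ let $P_v$ be one with $\bz=\eta v$. Suppose that
\begin{equation}\label{eq:fano}
\max_{v\in\cU}\mathrm{KL}(P_v\,\|\,P_0)\le\tfrac1{200}\log|\cU| .
\end{equation}
By Theorem 2.5 of \citet{Tsy09}, every estimator then has error at least $\eta/4$ with probability at least $1/2$ under one of these distributions. If each distribution is replaced by one within total variation distance $1/8$, the probability is still at least $3/8$.

We may draw the coefficients and error variances of the source observations i.i.d., independently of the covariates, provided that $\PP(\beta_i\ne\theta)\le\epsilon':=\epsilon/4$. Indeed, by Markov's inequality the realized configuration lies outside $\mathcal P(\epsilon,h)$ with probability at most $1/4$. Some deterministic configuration in $\mathcal P(\epsilon,h)$ then has error probability at least $1/8$. Below, $c_2$ is a sufficiently small constant, and $C$ does not depend on $c_2$.

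\textbf{Step 2: the terms $\fR_1$ and $\fR_4$.} These constructions are the usual ones for homogeneous sources \citep{LCL22}. For $\fR_1$, take $\cU(s,p)$, $\eta^2=c_2\fR_1$ and $\beta_i=\theta=\bz$. The divergence is $(n_0+N)\eta^2/2\le c_2s\log p$, so \eqref{eq:fano} holds.

For $\fR_4>0$, take $\beta_i=\theta=0$, $\eta^2=c_2\fR_4$ and $\cU(s',p)$ with $s'=\lceil n_0\fR_4/\log p\rceil\le s$. The divergence is $n_0\eta^2/2\le c_2s'\log p$. The contrast is admissible because
\[
\|\eta v\|_1^2\le s'\eta^2\le c_2\big(n_0\fR_4^2/\log p+\fR_4\big)\le2c_2h^2 .
\]

\textbf{Step 3: the term $\fR_2$.} If $\epsilon^2\le s\log p/N$, then $\fR_2\le\fR_1$. Otherwise $\fR_2\le\epsilon^2$, and we take $\cU(s,p)$, $\eta^2=c_2\fR_2$ and $\theta=\bz$. Under $P_0$ all coefficients vanish. Under $P_v$ let $\beta_i=U_iv$, where $U_i=\eta$ with probability $1-\epsilon'$ and $U_i=-(1-\epsilon')\eta/\epsilon'$ otherwise. Then $\E U_i=0$, $\E U_i^2\le\eta^2/\epsilon'$ and $|U_i|\le1/2$. With $Z$ an independent standard normal variable, the $\chi^2$-divergence for one source observation is
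\[
\E e^{U_1U_2Z^2}-1=\E(1-2U_1U_2)^{-1/2}-1\le4(\E U_1^2)^2\le64\eta^4/\epsilon^2 .
\]
Here we used $(1-y)^{-1/2}\le1+y/2+y^2$ for $|y|\le1/2$. Therefore
\[
\mathrm{KL}(P_v\,\|\,P_0)\le n_0\eta^2/2+64N\eta^4/\epsilon^2\le Cc_2s\log p,
\]
and \eqref{eq:fano} holds.

\textbf{Step 4: the term $\fR_3$.} We construct sources that reveal almost nothing about $v$. Along $v$ we match moments, as in \citet{DKS17}. The other directions make the conditional variance fluctuate, and we cancel this effect by a finite difference. Let
\[
D=\lceil\epsilon\sqrt{n_0}\rceil\le p,\qquad q=4a,\qquad \sigma^2=\frac1{2qD},\qquad \eta^2=c_2\Phi(\epsilon)\ge c_2\fR_3,
\]
and take $\cU(s,D)$ and $\theta=\bz$. Since $D\le2\epsilon\sqrt{n_0}$, we have $\Phi(\epsilon)\le2\epsilon^2/D$ and
\begin{equation}\label{eq:ratio}
\eta/\sigma\le2\sqrt{qc_2}\,\epsilon\le1 .
\end{equation}

All coefficients are supported on $[D]$. Define the law $Q_0$ of one source observation as follows. With probability $1-\epsilon'$, the coefficient is zero and the error variance is one. For each $l\in[q]$, with probability $\epsilon'/q$, the coefficient is $N_D(0,l\sigma^2I)$ and the error variance is $1-l\sigma^2D\ge1/2$.

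Let $f$ be the polynomial of degree at most $q$ with
\[
\int_{-1}^1f(y)\,dy=0,\qquad \int_{-1}^1y^rf(y)\,dy=(\eta/\sigma)^{r-1}\quad\text{for }r\in[q].
\]
The Gram matrix of the monomials is invertible and the prescribed values lie in $[0,1]$. So $f$ exists and $|f|\le C$ on $[-1,1]$. Let $\Lambda$ be the signed measure on $[-\sigma,\sigma]$ with density $\eta\sigma^{-2}f(u/\sigma)$. Its total variation is at most $C\eta/\sigma$. Its moments of orders $0,\dots,q$ agree with those of $\delta_\eta-\delta_0$, where $\delta_u$ here denotes a point mass. For $l\in[q]$, put
\[
F_l=N(0,l\sigma^2)+\frac{q(1-\epsilon')}{\epsilon'}(-1)^l\binom ql\Lambda .
\]
On $[-\sigma,\sigma]$ the normal density is at least $c/\sigma$. By \eqref{eq:ratio}, the density of the second term is at most $C\sqrt{c_2}/\sigma$ in absolute value, and its total mass is zero. So $F_l$ is a probability distribution.

The law $Q_v$ is obtained from $Q_0$ by two changes. In the first component the coefficient becomes $\eta v$. In component $l$ the coordinate of the coefficient along $v$ is drawn from $F_l$, independently of the orthogonal coordinates.

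Condition on the first $D$ covariates, denoted by $X$. Put $z=v^\top X$ and $\psi=\sigma^2(\|X\|^2-z^2-D)$, and let $\varphi_t$ be the $N(0,t)$ density. In component $l$, given that the coordinate along $v$ is $u$, the response has density $\varphi_{1+l\psi}(y-uz)$. The difference between the conditional densities under $Q_v$ and $Q_0$ is therefore $1-\epsilon'$ times
\begin{equation}\label{eq:diff}
\int\varphi_1(y-uz)\,(\delta_\eta-\delta_0-\Lambda)(du)+\int\sum_{l=0}^q(-1)^l\binom ql\varphi_{1+l\psi}(y-uz)\,\Lambda(du).
\end{equation}
In the first integral the Taylor polynomial of degree $q$ in $u$ cancels. The remainder has $L_1(dy)$ norm at most $C|uz|^{q+1}$. Hence the first integral has $L_1(dy)$ norm at most $C(\eta/\sigma)\sigma^{q+1}|z|^{q+1}$.

The sum in the second integral is a $q$-th finite difference in the variance, with step $\psi$. All variances involved are at least $1/2$, because $q\psi\ge-q\sigma^2D=-1/2$. Since $\sup_{t\ge1/2}\int|\partial_t^q\varphi_t(y)|\,dy\le C$, the second integral has $L_1(dy)$ norm at most $C(\eta/\sigma)|\psi|^q$.

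Now $\|X\|^2-z^2$ is chi-squared with $D-1$ degrees of freedom, so $\E|\psi|^q\le C\sigma^{2q}D^{q/2}\le CD^{-q/2}$. Also $\sigma^{q+1}\le D^{-q/2}$ and $N\le D^{2a}=D^{q/2}$. Averaging the $L_1$ norm of \eqref{eq:diff} over $X$ and using \eqref{eq:ratio} gives
\[
\mathrm{TV}(Q_v^{\otimes N},Q_0^{\otimes N})\le N\,\mathrm{TV}(Q_v,Q_0)\le C\sqrt{c_2}\,ND^{-q/2}\le\tfrac18 .
\]
By Step 1, it suffices to check \eqref{eq:fano} when the source has law $Q_0^{\otimes N}$ under every hypothesis. Then only the target contributes, and the divergence is $n_0\eta^2/2\le c_2s\log(1+D/s)$. Thus \eqref{eq:fano} holds, and the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:poly}}\label{S:poly}

\begin{proof}
Here the constants may also depend on $\bar\epsilon$ and, once it is chosen, on $R$. Let $\zeta=\sqrt{\log p/N}$. We may assume that $s\sqrt\zeta$ is smaller than a constant of our choice, since the error is at most $2B$. Take $\theta=\bz$ and $M=0$. Then $\kappa\le C\epsilon$, and Lemma \ref{lem:pop} gives $\tr\Gamma\le C\epsilon$ and $\sum_i\pi_i\|\beta_i\|^2\le C$. By sparsity,
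\[
\|\bar\beta\|_1^2\le\sum_i\pi_i\|\beta_i\|_1^2\le Cs,\qquad \|\Gamma\|_1\le\sum_i\pi_i\|\beta_i\|_1^2+\|\bar\beta\|_1^2\le Cs .
\]
So $\bar\beta$ and $\Gamma$ are feasible for the two linear programs when $R$ is large.

\textbf{Step 1: the subspace.} The proof of Lemma \ref{lem:conc} does not use the sparsity of $\theta$, so the lemma holds with $s$ replaced by one in $\cV$ and $\xi$. By polarization, with probability at least $1-C/p$,
\[
\|\hat\Sigma-\Sigma\|_\infty+\|\hat\mu-\mu\|_\infty+\|\hat V-V\|_\infty\le C\zeta .
\]
For feasible $b$ and $G$, it follows that $\|(\hat\Sigma-\Sigma)b\|_\infty\le C\sqrt s\,\zeta$ and $\|\hat\Sigma G\hat\Sigma-\Sigma G\Sigma\|_\infty\le Cs\zeta$. Comparing the minimizers with $\bar\beta$ and $\Gamma$ gives
\[
\|\Sigma(\check\beta-\bar\beta)\|_\infty\le C\sqrt s\,\zeta,\qquad \|\Sigma(\check\Gamma-\Gamma)\Sigma\|_\infty\le Cs\zeta .
\]
Writing $\|\cdot\|_F$ for the Frobenius norm, H\"older's inequality yields
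\begin{gather*}
\|\check\beta-\bar\beta\|^2\le L\|\check\beta-\bar\beta\|_1\|\Sigma(\check\beta-\bar\beta)\|_\infty\le Cs\zeta,\\
\|\check\Gamma-\Gamma\|_F^2\le L^2\|\check\Gamma-\Gamma\|_1\|\Sigma(\check\Gamma-\Gamma)\Sigma\|_\infty\le Cs^2\zeta .
\end{gather*}
Let $u$ be a unit vector orthogonal to $E$. By Weyl's inequality,
\[
u^\top\Gamma u\le\frac{\tr\Gamma}{D+1}+2\|\check\Gamma-\Gamma\|_F\le C\Big(\frac\epsilon D+s\sqrt\zeta\Big).
\]
Inequality \eqref{eq:key} in the direction $\Sigma^{-1}u$ gives $\{u^\top(\bar\beta-\bz)\}^2\le C\epsilon\,u^\top\Gamma u$. Also $u^\top\check\beta=0$. The orthogonal projection $b^*$ of $\bz$ onto $E$ therefore satisfies $\|b^*\|\le B$ and
\[
\Delta^2:=\|b^*-\bz\|^2\le C\big(\epsilon/\sqrt{n_0}+s\sqrt\zeta\big).
\]

\textbf{Step 2: the target fit.} Condition on the source, and let $t^2=y^2\{\Delta^2+(D+1)/n_0\}$ with $y$ large. Put
\[
Z_t=\sup_{b\in E,\ \|b-b^*\|\le t}\big|\hL(b)-\hL(b^*)-\mathcal E(b)+\mathcal E(b^*)\big| .
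\]
Since $\dim E\le D+1$, symmetrization and contraction \citep[Chapter 11]{BLM13} give $\E Z_t\le Ct\sqrt{(D+1)/n_0}\le Ct^2/y$.

If $\|\hat\beta_{\rm P}-b^*\|\ge t$, convexity gives a feasible $b$ with $\|b-b^*\|=t$ and $\hL(b)\le\hL(b^*)$. By orthogonality $\|b-\bz\|\ge t$, so \eqref{eq:curv} implies $Z_t\ge c_1t^2-C\Delta^2\ge c_1t^2/2$. By Markov's inequality this has probability at most $C/y$. Hence
\[
\|\hat\beta_{\rm P}-\bz\|^2=O_p\{\Delta^2+(D+1)/n_0\},
\]
and $D\le\epsilon\sqrt{n_0}+1$ gives the stated rate.
\end{proof}

\end{document}
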